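\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{prob}[theorem]{Problem}
\newtheorem{rem}[theorem]{Remark}
\newcommand{\bA}{\bar A}
\newcommand{\bB}{\bar B}
\newcommand{\D}{\mathcal D}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cyc}{\operatorname{cyc}}

\title{\LARGE\bf A $3/2$-Optimal Algorithm for Minimum Cardinality Topology Design in Composite Systems with Constrained Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A composite system is built from linear subsystems, each of which may pass its states to a prescribed set of neighbors. We study the problem of making such a system structurally controllable with the least number $\Delta$ of interconnections. Moothedath, Chaporkar and Joshi proved that the problem is NP-hard and gave a $2$-optimal algorithm. We present a deterministic cubic-time algorithm that is $3/2$-optimal for all subsystems and all neighbor sets. It uses at most $\Delta+\nu$ interconnections, where $\nu$ is the largest number of vertex-disjoint directed cycles in the communication graph of the subsystems without inputs. The coefficient of $\nu$ is best possible: unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm guarantees $\Delta+(1-\epsilon)\nu$ for a fixed $\epsilon>0$. We also prove that every constant ratio below $9/8$ is NP-hard to achieve. When the communication graph is complete, we solve the problem exactly in polynomial time for arbitrary subsystems, which answers a question of the same authors. Finally, we give a $4/3$-optimal algorithm for single-input systems with a symmetric neighbor relation.
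\end{abstract}

\section{Introduction}\label{sec:intro}
In a large networked system, only a few agents are usually actuated. The others must be steered through the state information that they receive from their neighbors. We call the agents \emph{subsystems}, a directed link from a state of one subsystem to a state of another an \emph{interconnection}, and the whole network the \emph{composite system}. When only the zero patterns of the system matrices are known, the appropriate requirement on the network is \emph{structural controllability} \cite{Lin}.

Each interconnection consumes communication resources. Moothedath, Chaporkar and Joshi \cite{MCJ} therefore asked for the least number $\Delta$ of interconnections that gives structural controllability when every subsystem may transmit only to specified neighbors. They called this the \emph{optimal constrained network topology design problem}. They proved that it is NP-hard, and obtained a $2$-optimal\footnote{An algorithm is $\rho$-optimal if it always returns a feasible set of at most $\rho\Delta$ interconnections.} algorithm by meeting the two conditions for structural controllability separately. They left open whether the problem is tractable for general subsystems when all subsystems are neighbors of one another.

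This paper makes the following contributions. A \emph{follower} is a subsystem without input, and $\nu$ denotes the largest number of vertex-disjoint directed cycles in the communication graph of the followers.
\begin{itemize}
\item We give a cubic-time algorithm that uses at most $\Delta+\nu$ interconnections. It is $3/2$-optimal on every instance, and $(1+1/g)$-optimal if the followers form no directed cycle of length less than $g$ (Theorems~\ref{thm:main} and~\ref{thm:time}).
\item We prove that, unless $\mathrm P=\mathrm{NP}$, the coefficient of $\nu$ cannot be lowered, the term $1/g$ is asymptotically optimal as $g\to\infty$, and no constant ratio below $9/8$ is attainable in polynomial time (Theorem~\ref{thm:hard}).
\item We solve the problem exactly in cubic time when the communication graph is complete, with no assumption on the subsystems (Theorem~\ref{thm:complete}).
\item We lower the ratio to $4/3$ for single-input systems with a symmetric neighbor relation (Theorem~\ref{thm:sym}), and extend the ratio $3/2$ to inputs shared by several subsystems (Corollary~\ref{cor:shared}).
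\end{itemize}
All of these results concern the number of interconnections. We make no claim about the weighted and switched variants considered in \cite{MCJ}.

Section~\ref{sec:rel} reviews earlier work. Section~\ref{sec:prob} states the problem and Section~\ref{sec:prelim} collects the known results that we use. Section~\ref{sec:results} contains the hardness results, the algorithm, the complete case and an example. Section~\ref{sec:ext} gives two extensions, and Section~\ref{sec:conclu} concludes.

\section{Related Work}\label{sec:rel}
The closest work is \cite{MCJ}. To our knowledge, its factor $2$ is the best previous guarantee for the problem, and no constant inapproximability factor was known. For complete communication graphs, Moothedath, Chaporkar and Belur gave exact algorithms for structurally identical subsystems \cite{MCB1} and for irreducible heterogeneous subsystems \cite{MCB2}. The remaining case is posed as open in \cite[Sec.~V-C]{MCJ}.

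Link addition has also been studied without a partition into subsystems. If any link may be added at unit cost, the problem is solvable in polynomial time \cite{ZZ1,CPPP}. This differs from the complete case considered here, in which links inside a subsystem are forbidden. For arbitrary candidate links and costs, Zhang and Zhou proved NP-hardness and gave a $2$-approximation whose analysis is tight \cite{ZZ2}. They treated subsystems with linear fractional parameterizations in \cite{ZZ3}.

Several ingredients of our proofs come from earlier work. Matchings that are rewarded for entering source components appear in input selection \cite{PKA} and in \cite{MCB1}. Moving the tail of an interconnection to the end of a stem, which we use in the complete case, is the exchange in \cite[Lemma~3.6]{MCB1}. Paying one extra edge for each cycle of a cycle cover is familiar from the traveling salesman problem with distances one and two \cite{PY}. We show that under arbitrary neighbor constraints the rewarded matching is still a flow problem, and that only subsystem-disjoint cycles of followers require an extra edge. Our lower bounds start from H{\aa}stad's theorem \cite{Has}, and the sharpest of them uses Barrington's idea of computing a conjunction by a commutator \cite{Bar}.

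\section{Problem Formulation}\label{sec:prob}
For $i=1,\dots,k$, subsystem $S_i$ is given by structured matrices $\bA_i\in\{0,\star\}^{n_i\times n_i}$ and $\bB_i\in\{0,\star\}^{n_i\times m_i}$, where $\star$ denotes a free parameter. It also has a set $N(S_i)$ of other subsystems to which it may transmit. The composite system is
\[
\dot x_i=\bA_ix_i+\sum_{j\ne i}\bar E_{ij}x_j+\bB_iu_i,\qquad i=1,\dots,k,
\]
where the patterns $\bar E_{ij}$ are to be designed and $\bar E_{ij}=0$ unless $S_i\in N(S_j)$. It is \emph{structurally controllable} if some choice of the free parameters makes it controllable.

Let $X_i$ and $U_i$ be the sets of states and inputs of $S_i$. Put $X=\bigcup_iX_i$, $U=\bigcup_iU_i$, $n_T=|X|$ and $m_T=|U|$. The \emph{communication graph} $H$ has vertices $1,\dots,k$ and an arc $(i,j)$ whenever $S_j\in N(S_i)$. The possible interconnections, called \emph{links} for short, form the set
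\[
L=\bigcup_{(i,j)\in H}X_i\times X_j .
\]
Choosing the patterns $\bar E_{ij}$ is the same as choosing a set $F\subseteq L$. We call $F$ \emph{feasible} if the resulting system is structurally controllable. As in \cite{MCJ}, we assume throughout that $L$ is feasible, since otherwise there is no solution.

\begin{prob}\label{prob:main}
Given $(\bA_i,\bB_i)$ and $N(S_i)$ for $i=1,\dots,k$, find a feasible set $F\subseteq L$ of minimum cardinality. This minimum is denoted by $\Delta$.
\end{prob}

Subsystem $S_i$ is a \emph{leader} if $\bB_i\ne0$ and a \emph{follower} otherwise. Let $k_f$ be the number of followers, $H_f$ the subgraph of $H$ that they induce, and $\nu$ the largest number of vertex-disjoint directed cycles in $H_f$. An instance has \emph{follower girth at least $g$} if $H_f$ has no directed cycle of length less than $g$. Since $H$ has no loops, every instance has follower girth at least $2$.

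\section{Preliminaries}\label{sec:prelim}
Let $E_0$ be the set of \emph{internal arcs}. It contains $(v,q)$ when the entry of some $\bA_i$ or $\bB_i$ in row $q$ and column $v$ is $\star$. We call $v$ the \emph{tail} and $q$ the \emph{head} of an arc $(v,q)$. For $F\subseteq L$, let $\D(F)$ be the digraph $(X\cup U,E_0\cup F)$. A vertex is \emph{accessible} if it is an input or can be reached from an input.

\begin{defn}
A \emph{cover} is a set $M\subseteq E_0\cup L$ such that every state is the head of exactly one arc of $M$ and every vertex is the tail of at most one.
\end{defn}

Covers are the matchings that certify the absence of dilations. A cover splits into vertex-disjoint cycles and \emph{stems}, where a stem is a path that starts at an input and has at least one arc. A stem or cycle \emph{visits} $S_i$ if it contains a state of $X_i$. A cycle is \emph{crossing} if it contains a link. A crossing cycle visits at least two subsystems, and it enters and leaves each of them by links. We write $\gamma(M)$ for the number of crossing cycles of $M$.

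\begin{prop}[\cite{Lin,SP}]\label{prop:lin}
A set $F\subseteq L$ is feasible if and only if every state is accessible in $\D(F)$ and $E_0\cup F$ contains a cover.
\end{prop}

In particular, a feasible set has a link into every follower. Hence an instance with follower girth at least $g$ satisfies
\begin{equation}\label{eq:nu}
\nu\le k_f/g\le\Delta/g .
\end{equation}

A \emph{source component} is a strongly connected component of $\D(\emptyset)$ that consists of states and is entered by no arc of $E_0$. Let $\C$ be the set of source components. Each lies within one subsystem. By following internal arcs backwards we obtain the following fact.
\begin{itemize}
\item[(S)] Every state that is inaccessible in $\D(\emptyset)$ can be reached by internal arcs from a source component of its own subsystem.
\end{itemize}

Our reductions use the following theorem.

\begin{prop}[H{\aa}stad \cite{Has}]\label{prop:has}
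Fix $0<\eta<1/4$. Given a system of linear equations over $\Z_2$ with three variables in each equation, it is NP-hard to distinguish the following cases.

{\rm YES:} some assignment satisfies at least a fraction $1-\eta$ of the equations.

{\rm NO:} every assignment satisfies at most a fraction $1/2+\eta$ of the equations.
\end{prop}

\section{Main Results: Complexity and Approximation}\label{sec:results}
We first establish limits on polynomial-time algorithms for Problem~\ref{prob:main}. We then give an algorithm that meets the additive limit.

\subsection{Complexity Results}

\begin{theorem}\label{thm:hard}
Suppose that $\mathrm P\ne\mathrm{NP}$. The following statements hold for Problem~\ref{prob:main}, even if there is a single input and every subsystem has one state.
\begin{enumerate}
\item[(i)] For every $g\ge3$ and every constant $\rho<1+\frac{3}{8g}$, no polynomial-time algorithm is $\rho$-optimal on instances of follower girth at least $g$. In particular, no constant ratio below $9/8$ is attainable in general.
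\item[(ii)] For every $\epsilon\in(0,1)$ there is $g_0$ such that, for every $g\ge g_0$, no polynomial-time algorithm is $(1+\frac{1-\epsilon}{g})$-optimal on instances of follower girth at least $g$.
\item[(iii)] For every $\epsilon\in(0,1)$, no polynomial-time algorithm always finds a feasible set of size at most $\Delta+(1-\epsilon)\nu$.
\end{enumerate}
\end{theorem}

The proof uses two lemmas. The first expresses $\Delta$ through cycle covers. Let $G=(V,E)$ be a digraph, possibly with loops, that has a \emph{cycle cover}, that is, a spanning family of vertex-disjoint directed cycles. Let $\kappa(G)$ be the least number of non-loop cycles in a cycle cover.

Define an instance $I(G)$ with a one-state subsystem for each element of $V\cup\{a,b\}$, where $a$ and $b$ are new. The internal arcs are the loops of $G$ and an arc $(u,a)$ from the only input $u$. The links are the non-loop arcs of $G$, the arc $(a,b)$, and the arcs $(a,v)$ for all $v\in V$.

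\begin{lem}\label{lem:scalar}
The instance $I(G)$ has $\Delta=1+|V|+\kappa(G)$.
\end{lem}
\begin{proof}
The only arcs entering $a$ and $b$ are $(u,a)$ and $(a,b)$. So every cover consists of these two arcs and a cycle cover $K$ of $G$.

Let $F$ be feasible, and take such a cover in $E_0\cup F$. By accessibility, each vertex of $V\cup\{b\}$ is the head of a link of $F$. Moreover, each non-loop cycle of $K$ is entered from outside by a link of $F$, whose head is also the head of a link of $K$. Thus $|F|\ge1+|V|+\kappa(G)$.

Conversely, let $K$ attain $\kappa(G)$. Take $(a,b)$, the non-loop arcs of $K$, and one link from $a$ to each cycle of $K$, loops included. This set is feasible and has the stated size.
\end{proof}

The second lemma encodes products of permutations in cycle covers. Let $r\ge3$, and let $\Omega$ be a finite set with $|\Omega|\ge r$. An \emph{instruction} $(x,\pi^0,\pi^1)$ consists of a Boolean variable and two permutations of $\Omega$. Under an assignment $\xi$, it applies $\pi^{\xi(x)}$. It is \emph{constant} if $\pi^0=\pi^1$.

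An \emph{$r$-program} is a sequence $P$ of instructions such that, for each non-constant instruction, all cycles of $(\pi^0)^{-1}\pi^1$ have length at least $r$. We write $P(\xi)$ for the permutation obtained by applying the instructions in order. The number of cycles of a permutation $\pi$, including fixed points, is denoted by $\cyc(\pi)$.

\begin{lem}\label{lem:embed}
Let $P_1,\dots,P_Q$ be $r$-programs on $\Omega$, each of length $g\ge3$. Put $\Lambda=Q|\Omega|$ and
\[
\mu=\frac1\Lambda\min_\xi\sum_{j=1}^Q\cyc(P_j(\xi)).
\]
In polynomial time one can construct an instance $I(G)$ of follower girth at least $g$ such that
\begin{equation}\label{eq:embed}
\bigl|\Delta/\Lambda-(g+\mu)\bigr|\le 2g^2/r .
\end{equation}
\end{lem}
\begin{proof}
\textbf{Layers.} Start with the $g\Lambda$ vertices $(j,i,\omega)$, where $1\le j\le Q$, $i\in\Z_g$ and $\omega\in\Omega$. If the $i$th instruction of $P_j$ is $(x,\pi^0,\pi^1)$, add the \emph{$\delta$-arcs}
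\[
(j,i-1,\omega)\to(j,i,\pi^\delta(\omega)),\qquad\omega\in\Omega,
\]
for $\delta=0,1$. For a constant instruction the two families coincide, and we keep one copy. Call this digraph $G_0$. An assignment $\xi$ selects one family for each instruction. The selected arcs form a cycle cover $K_0(\xi)$ with $\sum_j\cyc(P_j(\xi))$ cycles.

\textbf{Ties.} Regard arcs as edges of a bipartite graph, with a tail copy and a head copy of every vertex. Cycle covers correspond to perfect matchings of this graph. A constant instruction gives isolated edges. A non-constant instruction gives disjoint cycles that alternate between $0$-arcs and $1$-arcs. There is one for each cycle of $(\pi^0)^{-1}\pi^1$, so there are at most $|\Omega|/r$ of them.

For each variable $x$ that occurs in a non-constant instruction, list the alternating cycles of all its instructions as $A_1,\dots,A_c$. Choose a $1$-arc $(p_l,q_l)$ in each $A_l$, and replace it by $(p_l,q_{l+1})$, with indices modulo $c$. Call the new arcs \emph{ties}, and regard them as $1$-arcs. The total number $T$ of ties is at most $g\Lambda/r$.

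The arcs belonging to $x$ now form a single alternating cycle, which is a connected component of the bipartite graph. A perfect matching takes either all its $0$-arcs or all its $1$-arcs. Hence the cycle covers are exactly the arc sets selected by assignments.

\textbf{Subdivision.} Obtain $G$ by subdividing every tie with $g$ new vertices, each carrying a loop. A cycle cover either traverses a subdivided tie completely or uses all its loops. So the cycle covers of $G$ are still exactly the sets $K(\xi)$ selected by assignments.

A non-loop cycle of $G$ either contains a subdivided tie or has length divisible by $g$. Thus $I(G)$ has follower girth at least $g$.

\textbf{Counting.} The cycles of $K_0(\xi)$ that contain no replaced arc are exactly the non-loop cycles of $K(\xi)$ that contain no tie. Each of the two covers has at most $T$ further non-loop cycles. Therefore $|\kappa(G)-\mu\Lambda|\le T$. Since $|V|=g\Lambda+gT$ and $\Lambda\ge r$, Lemma~\ref{lem:scalar} gives
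\[
|\Delta-(g+\mu)\Lambda|\le1+(g+1)T\le(g^2+g+1)\Lambda/r,
\]
which implies \eqref{eq:embed}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We reduce from Proposition~\ref{prop:has}. Below, $\eta\le1/6$ is a small constant and $r$ is a large odd constant. Programs shorter than $g$ are padded with constant identity instructions. Literals take values in $\{0,1\}$.

\textbf{Part (i).} Let $\Omega=\Z_r$. Write each equation as $\ell_1\oplus\ell_2\oplus\ell_3=0$ with suitable literals. Form the four triples $(\ell'_1,\ell'_2,\ell'_3)$ obtained by negating an even number of these literals. For each triple, take the program whose three instructions add $\ell'_1-1$, $\ell'_2$ and $\ell'_3$. In each instruction $(\pi^0)^{-1}\pi^1$ is a shift by $\pm1$, so this is an $r$-program.

The program shifts $\Z_r$ by $\ell'_1+\ell'_2+\ell'_3-1\in\{-1,0,1,2\}$. Since $r$ is odd, the shift has $r$ cycles if exactly one literal is true, and one cycle otherwise. If the equation holds, the four triples take the four values of even weight. If it fails, they take the four values of odd weight, three of which have weight one. Hence
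\[
\text{YES: }\mu\le\eta+\tfrac1r,\qquad
\text{NO: }\mu\ge\tfrac34\bigl(\tfrac12-\eta\bigr).
\]
By \eqref{eq:embed}, we obtain a lower bound on $\Delta$ in the NO case and an upper bound in the YES case. Their quotient tends to $(g+3/8)/g$ as $\eta\to0$ and $r\to\infty$. For suitable constants it exceeds $\rho$, and a $\rho$-optimal algorithm then distinguishes the two cases.

\textbf{Part (ii).} Choose $d$ with $(2/3)^d<\epsilon$, and put $g_0=13\cdot2^d$. On $\Omega=\Z_r\times\Z_r$ define
\begin{align*}
\tau(y,z)&=(y+1,z),& \sigma(y,z)&=(-y,z),\\
\alpha(y,z)&=(-y,z+1),& \beta(y,z)&=(y,z-1).
\end{align*}
Then $\beta\alpha=\sigma$, the map $\sigma$ is an involution, and $\sigma\tau^{-1}\sigma=\tau$. The second coordinate shows that all cycles of $\alpha^{\pm1}$ and $\beta^{\pm1}$ have length at least $r$.

For a literal $\ell$, the two instructions that apply $\alpha^\ell$ and then $\beta^\ell$ compute $\sigma^\ell$. Now write each equation $e$ as $\ell_1\oplus\ell_2\oplus\ell_3=1$. Six instructions compute $R_e=\sigma^{\ell_1+\ell_2+\ell_3}$, which is $\sigma$ if $e$ holds and the identity otherwise.

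For every ordered $d$-tuple $(e_1,\dots,e_d)$ of equations, with repetition allowed, set
\[
W_0=\tau,\qquad W_i=R_{e_i}W_{i-1}^{-1}R_{e_i}W_{i-1}.
\]
A program is inverted by reversing it and inverting its permutations. So $W_d$ is computed by a program of length $13\cdot2^d-12$. Each non-constant instruction chooses between the identity and one of $\alpha^{\pm1},\beta^{\pm1}$, so it is an $r$-program. As $d$ is fixed, there are polynomially many such programs.

If all $d$ equations hold, induction gives $W_d=\tau^{2^d}$, which has $r$ cycles because $r$ is odd. If $e_i$ fails, then $W_i,\dots,W_d$ all equal the identity, which has $r^2$ cycles. Hence
\[
\text{YES: }\mu\le d\eta+\tfrac1r,\qquad
\text{NO: }\mu\ge1-(2/3)^d .
\]
For fixed $g\ge g_0$, the quotient of the resulting bounds on $\Delta$ tends to $1+(1-(2/3)^d)/g$. This exceeds $1+(1-\epsilon)/g$, and we conclude as in part (i).

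\textbf{Part (iii).} By \eqref{eq:nu}, such an algorithm would be $(1+\frac{1-\epsilon}g)$-optimal on instances of follower girth at least $g$, for every $g$. This contradicts part (ii).
\end{proof}

\subsection{Approximation Algorithm}
The algorithm of \cite{MCJ} uses one lower bound for accessibility and another for dilations. We use a single bound that accounts for both. A cover $M$ \emph{hits} a source component $C$ if some link of $M$ has its head in $C$, and \emph{misses} it otherwise. Define
\[
w(M)=|M\cap L|+|\{C\in\C: M\text{ misses }C\}|,
\]
and let $\lambda$ be the minimum of $w$ over all covers. Observe that $w(M)$ depends only on the set of heads of the links of $M$.

\begin{lem}\label{lem:lower}
If $F$ is feasible and $M\subseteq E_0\cup F$ is a cover, then $w(M)\le|F|$. Hence $\lambda\le\Delta$.
\end{lem}
\begin{proof}
By accessibility, each source component missed by $M$ contains the head of a link of $F$. These links are distinct, and none belongs to $M$. The second claim follows from Proposition~\ref{prop:lin}.
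\end{proof}

Algorithm~\ref{alg:main} has three stages. Stage~1 finds a cover with $w(M)=\lambda$. Stage~2 removes all but at most $\nu$ of its crossing cycles. Stage~3 establishes accessibility. The algorithm never needs to compute $\nu$.

\begin{algorithm}[t]
\caption{Flow, merging and completion}\label{alg:main}
\textbf{Input:} subsystems $S_i$ and neighbor sets $N(S_i)$\\
\textbf{Output:} a feasible set $F$ of links
\begin{algorithmic}[1]
\Statex \emph{Stage 1}
\State Find a cover $M$ minimizing $w$ by a minimum cost flow
\Statex \emph{Stage 2}
\State Apply (O1) to $M$ as long as possible
\State Apply (O2) to $M$ as long as possible
\Statex \emph{Stage 3}
\State $F\gets M\cap L$
\While{$\D(F)$ has an inaccessible state}
\State Pick $(p,q)\in L$ with $p$ accessible and $q$ inaccessible
\State Pick $C\in\C$ that reaches $q$ by internal arcs
\State Add to $F$ a link from $p$ to any state of $C$
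\EndWhile
\end{algorithmic}
\end{algorithm}

For Stage~1 we build a flow network with source $s$ and sink $t$. It has a node $v^+$ for each $v\in X\cup U$, a node $q^-$ for each $q\in X$, two nodes $o_i,h_i$ for each subsystem, and a node for each $C\in\C$. Its arcs are
\begin{itemize}
\item $(s,v^+)$ for $v\in X\cup U$, and $(q^-,t)$ for $q\in X$;
\item $(v^+,q^-)$ for $(v,q)\in E_0$;
\item $(q^+,o_i)$ and $(h_i,q^-)$ for $q\in X_i$;
\item $(o_i,h_j)$ for $(i,j)\in H$;
\item $(h_i,C)$ for $C\in\C$ with $C\subseteq X_i$, and $(C,q^-)$ for $q\in C$.
\end{itemize}
The arcs $(o_i,h_j)$ have capacity $n_T$, and all others have capacity $1$. The arcs $(h_i,q^-)$ have cost $1$, and all others have cost $0$.

\begin{lem}\label{lem:flow}
Every cover $M$ gives an integral flow of value $n_T$ and cost $w(M)-|\C|$. Every integral flow of value $n_T$ and cost $c$ gives a cover $M$ with $w(M)-|\C|\le c$. In both directions, the flow on $(o_i,h_j)$ is the number of links of $M$ from $S_i$ to $S_j$.
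\end{lem}
\begin{proof}
The quantity $w(M)-|\C|$ is the number of links of $M$ minus the number of source components that $M$ hits.

Given $M$, send one unit through $v^+$ and $q^-$ for each $(v,q)\in M$. An internal arc is routed directly, and a link from $S_i$ to $S_j$ is routed through $o_i$ and $h_j$. For each component $C$ that is hit, route one link with head in $C$ through the node $C$. Every other link uses an arc of cost $1$. This flow has the stated cost.

Conversely, the network is acyclic, so an integral flow of value $n_T$ splits into $n_T$ paths. A path through $v^+$ and $q^-$ defines an arc $(v,q)$. This arc is internal if the path uses $(v^+,q^-)$, and is a link otherwise. The capacities at $s$ and $t$ show that these arcs form a cover $M$. The path of a link costs $1$ unless it passes through a node $C$. At most one path passes through $C$, and in that case $M$ hits $C$. Hence $c\ge w(M)-|\C|$.
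\end{proof}

Thus an integral minimum cost flow of value $n_T$ yields a cover with $w(M)=\lambda$. Stage~2 modifies it by two operations.
\begin{itemize}
\item[(O1)] Suppose that no input of a leader $S_i$ is a tail in $M$. Choose $(u,q)\in E_0$ with $u\in U_i$, and replace the arc of $M$ entering $q$ by $(u,q)$.
\item[(O2)] Suppose that a crossing cycle $Z$ and a different stem or crossing cycle $R$ both visit $S_i$. Choose a link $(p,q)$ of $Z$ with $p\in X_i$. Choose a state $p'\in X_i$ of $R$ that is either the tail of a link $(p',q')$ of $R$ or the last vertex of the stem $R$. Replace $(p,q)$ by $(p',q)$. If $(p',q')$ exists, replace it by $(p,q')$.
\end{itemize}

\begin{lem}\label{lem:merge}
Stage~2 does not increase $w$. It ends with a cover $M$ whose crossing cycles visit only followers, and no subsystem is visited by two of them. In particular, $\gamma(M)\le\nu$.
\end{lem}
\begin{proof}
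Operation (O1) produces a cover and adds no link. The state $q$ lies in no source component, so no component becomes missed. The removed arc has a state as its tail, so inputs that were used remain used. After at most $k$ applications, every leader is visited by a stem.

The state $p'$ in (O2) exists. If $R$ is a stem, take its last state in $X_i$. If $R$ is a crossing cycle, take the tail of a link by which it leaves $X_i$. Since $p$ and $p'$ lie in the same subsystem, the new arcs are links. The operation splices $Z$ into $R$ after $p'$, forming one stem or one crossing cycle. So $\gamma$ decreases by one, and all states on stems remain on stems. The heads of the links are unchanged, and hence so is $w$.

When (O2) no longer applies, a crossing cycle shares no subsystem with a stem or with another crossing cycle. In particular it visits no leader. The crossing cycles therefore project to vertex-disjoint closed walks of positive length in $H_f$. Each of these walks contains a directed cycle.
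\end{proof}

\begin{lem}\label{lem:complete}
Started from any cover $M$, Stage~3 returns a feasible set $F$ with $|F|\le w(M)+\gamma(M)$.
\end{lem}
\begin{proof}
We first check that each iteration can be carried out. Suppose that $\D(F)$ has an inaccessible state. All states are accessible in $\D(L)$, so some arc $(p,q)$ of $\D(L)$ goes from an accessible to an inaccessible vertex of $\D(F)$. This arc is not in $E_0$, so it is a link. By (S), there is a source component $C$ in the subsystem of $q$ that reaches $q$ by internal arcs. As $q$ is inaccessible, so is $C$. Since $C$ and $q$ lie in the same subsystem, every arc from $p$ to $C$ is a link. Adding one makes all of $C$ accessible.

If $M$ misses $C$, charge the iteration to $C$. Otherwise $C$ contains the head of a link of $M$. All stems of $M$ are accessible from the start, so this link lies on a crossing cycle $Z$. The cycle $Z$ is inaccessible before the iteration and accessible after it. Charge the iteration to $Z$.

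Accessible vertices stay accessible, so nothing is charged twice. The number of iterations is therefore at most $\gamma(M)$ plus the number of missed components. This gives the bound on $|F|$. At the end all states are accessible and $M\subseteq E_0\cup F$, so $F$ is feasible.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For every instance of Problem~\ref{prob:main}, Algorithm~\ref{alg:main} returns a feasible set $F$ with
\[
|F|\le\lambda+\nu\le\Delta+\nu\le\tfrac32\Delta .
\]
If the follower girth is at least $g$, then $|F|\le(1+1/g)\Delta$. If $H_f$ is acyclic, then $F$ is optimal.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:flow} and~\ref{lem:merge}, the cover passed to Stage~3 has $w(M)=\lambda$ and $\gamma(M)\le\nu$. By Lemma~\ref{lem:complete}, $F$ is feasible and $|F|\le\lambda+\nu$. Lemma~\ref{lem:lower} gives $\lambda\le\Delta$. The ratios follow from \eqref{eq:nu}, which always applies with $g=2$. If $H_f$ is acyclic, then $\nu=0$.
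\end{proof}

\begin{theorem}\label{thm:time}
Algorithm~\ref{alg:main} runs in time $O(n_T(n_T+m_T)^2)$.
\end{theorem}
\begin{proof}
Put $n=n_T+m_T$. The network has $O(n)$ nodes and nonnegative costs. The successive shortest path method \cite{Sch} finds an integral minimum cost flow with at most $n_T$ augmentations, each taking time $O(n^2)$. Stages~2 and~3 have $O(n_T)$ iterations, and each takes time $O(n^2)$ by graph search.
\end{proof}

\begin{rem}
The analysis of Algorithm~\ref{alg:main} is tight. Let $G$ be a cycle of length $2r\ge4$ with arcs in both directions. In $I(G)$ all covers have the same value of $w$, and $\Delta=2r+2$. If Stage~1 selects $r$ cycles of length two, the output has $3r+1$ links.
\end{rem}

\begin{rem}
Transposing the system matrices and reversing $H$ gives the corresponding results for structural observability.
\end{rem}

\subsection{Special Case: Complete Communication Graph}
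When any two subsystems may communicate, one more operation removes all crossing cycles. This settles the case left open in \cite[Sec.~V-C]{MCJ}.

\begin{theorem}\label{thm:complete}
If $H$ is complete, then $\Delta=\lambda$, and an optimal solution can be found in time $O(n_T(n_T+m_T)^2)$. The subsystems may be heterogeneous and reducible.
\end{theorem}
\begin{proof}
Run Stages~1 and~2. Since $L$ is feasible, there is a leader, and so the cover has a stem. Let its last state be $z\in X_i$.

Suppose that a crossing cycle $Z$ remains. Its links have heads in at least two subsystems, so it has a link $(p,q)$ with $q\notin X_i$. Since $H$ is complete, $(z,q)$ is a link. Replacing $(p,q)$ by $(z,q)$ appends $Z$ to the stem. This decreases $\gamma$ by one and leaves $w$ unchanged.

After at most $n_T$ such steps, $w(M)=\lambda$ and $\gamma(M)=0$. Stage~3 then returns a feasible set of size at most $\lambda$, which is optimal by Lemma~\ref{lem:lower}. The time bound follows as in Theorem~\ref{thm:time}.
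\end{proof}

\subsection{Illustrative Example}
We use the four subsystems of \cite[Sec.~V-D]{MCJ}, writing $x^i_p$ for the $p$th state of $S_i$. Their internal arcs are
\begin{align*}
S_1&:\ u\to x^1_1,\quad x^1_1\to x^1_2,\quad x^1_1\to x^1_3,\quad x^1_3\to x^1_3;\\
S_2&:\ x^2_1\leftrightarrow x^2_2;\qquad S_3:\ x^3_1\leftrightarrow x^3_2\leftrightarrow x^3_3;\\
S_4&:\ x^4_1\to x^4_2 .
\end{align*}
The arcs of $H$ are $(1,3)$, $(2,1)$, $(3,2)$ and $(3,4)$. The source components are $X_2$, $X_3$ and $\{x^4_1\}$, so every cover has $w\ge3$.

The stem $u,x^1_1,x^1_2,x^3_1,x^3_2,x^3_3,x^4_1,x^4_2$, the loop at $x^1_3$ and the cycle on $X_2$ form a cover. It has two links and misses only $X_2$, so $\lambda=3$. Stage~2 leaves it unchanged, and Stage~3 adds one link into $X_2$. One possible output is
\[
F=\{(x^1_2,x^3_1),\ (x^3_3,x^4_1),\ (x^3_1,x^2_1)\}.
\]
Here $H_f$ is acyclic, so every run of the algorithm returns an optimal set of three links. The solution reported in \cite{MCJ} has five.

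\section{Extensions}\label{sec:ext}
We consider (a) symmetric neighbor relations, which arise for example from a common communication radius, and (b) inputs that act on several subsystems.

\subsection{Symmetric Neighbor Relations}
Crossing cycles that visit only two subsystems are responsible for the ratio $3/2$. In the following setting they can be penalized in Stage~1.

\begin{theorem}\label{thm:sym}
Suppose that $m_T=1$ and that $(i,j)\in H$ implies $(j,i)\in H$. Then Problem~\ref{prob:main} has a polynomial-time $4/3$-optimal algorithm.
\end{theorem}

We use the theorem of Edmonds and Johnson on bidirected flows \cite{EJ}, \cite[Ch.~36]{Sch}. It states that a linear function can be minimized in polynomial time over the integer solutions of $Ay=b$ with bounds on the variables, provided that $A$ is integral and the absolute values in each of its columns sum to at most $2$.

\begin{proof}
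For a set of arcs, let $y_{ij}$ be its number of links between $S_i$ and $S_j$, in either direction. Let $\theta$ be the sum of $\max(y_{ij}-1,0)$ over all unordered pairs of followers.

\textbf{Lower bound.} Let $F^*$ be optimal. By accessibility, it contains $k_f$ links that project to a spanning arborescence of $H$ rooted at the unique leader. At most one of them joins any given pair of subsystems. Hence $\Delta\ge k_f+\theta(F^*)$.

Take a cover $M^*\subseteq E_0\cup F^*$. By (O1) we may assume that it uses the input. Lemma~\ref{lem:lower} and $\theta(M^*)\le\theta(F^*)$ give
\begin{equation}\label{eq:sym}
w(M^*)+\tfrac13\theta(M^*)+\tfrac13k_f\le\tfrac43\Delta .
\end{equation}

\textbf{Optimization.} We minimize $w+\theta/3$ over the covers that use the input. In such a cover, exactly one vertex is not a tail, namely the last state $z$ of the stem. We try every $z\in X$ and keep the best solution found.

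In the network of Stage~1, fix the flow on $(s,z^+)$ to $0$ and on all other arcs at $s$ and $t$ to $1$. Delete the arcs $(o_i,h_j)$. Introduce an integer variable $y_{ij}\ge0$ for every unordered pair of neighbors. Let $d_i^+$ be the flow entering $o_i$ and $d_i^-$ the flow leaving $h_i$. Replace the conservation equations at $o_i$ and $h_i$ by the single equation
\[
d_i^++d_i^-=\sum_jy_{ij}.
\]
For each pair of neighboring followers, split $y_{ij}$ into a variable of capacity $1$ and cost $0$ and a variable of cost $1/3$. All variables may be bounded by $n_T$. Each occurs in at most two equations, with coefficient $\pm1$. So this integer program is solvable in polynomial time.

By Lemma~\ref{lem:flow}, a cover whose stem ends at $z$ gives a solution of cost $w-|\C|+\theta/3$. Conversely, take any solution. Summing the conservation equations within $S_i$ gives
\[
d_i^+-d_i^-=\mathbf 1[S_i\text{ is the leader}]-\mathbf 1[z\in X_i].
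\]
Form the multigraph with $y_{ij}$ edges between $i$ and $j$, and add an auxiliary edge, possibly a loop, between the subsystem of $z$ and the leader. All degrees are now even. Choose an Eulerian orientation in which the auxiliary edge points to the leader, and then delete that edge. Vertex $i$ has out-degree $d_i^+$ and in-degree $d_i^-$.

As $H$ is symmetric, the oriented edges define flows on the arcs $(o_i,h_j)$ that restore conservation. Lemma~\ref{lem:flow} gives a cover that uses the input and for which $w-|\C|+\theta/3$ is at most the cost of the solution.

\textbf{Completion.} Apply Stages~2 and~3 to the minimizing cover. Operation (O1) is not needed, and (O2) changes neither $w$ nor any $y_{ij}$. Let $M$ be the cover after Stage~2. Its crossing cycles visit disjoint sets of followers. Each of them either visits at least three followers, or visits a pair that contributes at least $1$ to $\theta(M)$. Hence $3\gamma(M)\le k_f+\theta(M)$. Lemma~\ref{lem:complete}, the minimality of $w+\theta/3$ and \eqref{eq:sym} now give
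\[
|F|\le w(M)+\tfrac13\theta(M)+\tfrac13k_f\le\tfrac43\Delta.\qedhere
\]
\end{proof}

\subsection{Shared Inputs}
The input matrix of the composite system in Section~\ref{sec:prob} is block diagonal. The ratio $3/2$ does not depend on this.

\begin{cor}\label{cor:shared}
If the composite system has an arbitrary prescribed structured input matrix, Stages~1 and~3 of Algorithm~\ref{alg:main} form a $3/2$-optimal algorithm.
\end{cor}
\begin{proof}
Include all input arcs in $E_0$. Fact (S) and the proofs of Lemmas~\ref{lem:lower}, \ref{lem:flow} and~\ref{lem:complete} are unchanged. Every crossing cycle has at least two links, so $\gamma(M)\le w(M)/2$. Therefore $|F|\le\frac32\lambda\le\frac32\Delta$.
\end{proof}

\section{Conclusion}\label{sec:conclu}
We lowered the approximation ratio for minimum cardinality topology design with constrained neighbors from $2$ to $3/2$ (Theorem~\ref{thm:main}). The algorithm exceeds the optimum by at most $\nu$, a quantity that depends only on the communication graph of the followers. Unless $\mathrm P=\mathrm{NP}$, the coefficient of $\nu$ is optimal, and the best polynomial-time ratio for follower girth at least $g$ is $1+(1-o(1))/g$ as $g\to\infty$ (Theorem~\ref{thm:hard}). Complete communication graphs admit an exact algorithm (Theorem~\ref{thm:complete}), and single-input systems with symmetric neighbors admit the ratio $4/3$ (Theorem~\ref{thm:sym}). For unrestricted instances, the gap between $9/8$ and $3/2$ remains open.

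\begin{thebibliography}{99}
\bibitem{Lin} C.-T. Lin, ``Structural controllability,'' \emph{IEEE Trans. Autom. Control}, vol.~19, no.~3, pp.~201--208, 1974.
\bibitem{MCJ} S. Moothedath, P. Chaporkar, and A. Joshi, ``Optimal network topology design in composite systems with constrained neighbors for structural controllability,'' arXiv:1810.07222, 2018.
\bibitem{MCB1} S. Moothedath, P. Chaporkar, and M. N. Belur, ``Optimal selection of interconnections in composite systems for structural controllability,'' arXiv:1711.05975, 2017.
\bibitem{MCB2} S. Moothedath, P. Chaporkar, and M. N. Belur, ``Optimal network topology design in composite systems for structural controllability,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~7, 2020.
\bibitem{ZZ1} Y. Zhang and T. Zhou, ``On the edge insertion/deletion and controllability distance of linear structural systems,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2017.
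\bibitem{CPPP} X. Chen, S. Pequito, G. J. Pappas, and V. M. Preciado, ``Minimal edge addition for network controllability,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~6, no.~1, 2019.
\bibitem{ZZ2} Y. Zhang and T. Zhou, ``Minimal structural perturbations for network controllability: Complexity analysis,'' arXiv:1803.07928, 2018.
\bibitem{ZZ3} Y. Zhang and T. Zhou, ``Structural controllability of a networked dynamic system with LFT parameterized subsystems,'' arXiv:1806.03479, 2018.
\bibitem{PKA} S. Pequito, S. Kar, and A. P. Aguiar, ``A framework for structural input/output and control configuration selection in large-scale systems,'' \emph{IEEE Trans. Autom. Control}, vol.~61, no.~2, pp.~303--318, 2016.
\bibitem{PY} C. H. Papadimitriou and M. Yannakakis, ``The traveling salesman problem with distances one and two,'' \emph{Math. Oper. Res.}, vol.~18, no.~1, pp.~1--11, 1993.
\bibitem{Has} J. H{\aa}stad, ``Some optimal inapproximability results,'' \emph{J. ACM}, vol.~48, no.~4, pp.~798--859, 2001.
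\bibitem{Bar} D. A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in $\mathrm{NC}^1$,'' \emph{J. Comput. Syst. Sci.}, vol.~38, no.~1, pp.~150--164, 1989.
\bibitem{SP} R. W. Shields and J. B. Pearson, ``Structural controllability of multiinput linear systems,'' \emph{IEEE Trans. Autom. Control}, vol.~21, no.~2, pp.~203--212, 1976.
\bibitem{Sch} A. Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{EJ} J. Edmonds and E. L. Johnson, ``Matching: A well-solved class of integer linear programs,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp.~89--92.
\end{thebibliography}
\end{document}
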